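# THE MINIMAX COST OF AN UNKNOWN VARIANCE FUNCTION IN KRIGING PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A field $\sigma(x)W(x)$ is observed once, with Gaussian measurement error, at $n$ quasi-uniform sites in $[0,1]^d$. Here $W$ is a Gaussian field of Sobolev type with known law and smoothness $\nu$, such as Brownian motion or a Matérn field, and $\sigma$ is an unknown positive function of Hölder smoothness $\beta$. We determine the order of the minimax regret at the sites, relative to kriging with the true $\sigma$, for all $d$, $\nu$ and $\beta$. The error variance is known, and is arbitrary as long as the effective sample size is large. There are three regimes. For a fixed error variance, the error of the true kriging predictor can be matched asymptotically if and only if $\beta>\nu$. For $\beta\ge\nu$, plug-in kriging with a sieve likelihood estimator is rate optimal. If also $d\le2$ and $W$ is the process associated with a spline penalty, so is a spatially adaptive smoothing spline. For $\beta>\nu$ and an error variance of order $n^{-\alpha}$, $0\le\alpha<2\nu/d$, the same rate is minimax for prediction over the whole domain, and it is attained with the error variance estimated.

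*Key words and phrases:* Fixed-domain asymptotics, Matérn field, minimax regret, non-stationarity, smoothing spline, variance function.

## 1. Introduction

A simple way to make a spatial model non-stationary is to multiply it by a function of location. This gives

$$Z_i=f(x_i)+\epsilon_i,\qquad f=\sigma W,\qquad i=1,\dots,n,\tag{1.1}$$

where $W$ is a Gaussian field and the $\epsilon_i$ are $N(0,\tau^2)$, independent of each other and of $W$. To recover $f$, one can estimate $\sigma$ and krige, or use a nonparametric smoother that adapts to location.

Yang and Zhu (2015) asked how these two approaches are related, having in mind the stationary theory of Kimeldorf and Wahba (1970) and Stein (1990). They took $W$ to be Brownian motion and $\tau^2=O(n^{-\alpha})$ with $\alpha>1/2$, and studied the bias of a plug-in predictor. In their simulations it beat adaptive local polynomial regression for small errors and lost for large ones. They left Matérn fields and higher dimensions open.

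Estimation of $\sigma$ has been studied separately. For Brownian motion with fixed $\tau$, Munk and Schmidt-Hieber (2010a,b) gave optimal rates when the smoothness exceeds $3/2$. See also Reiss (2011) and Kim and Zhu (2016) for related one-dimensional models, and Tang, Zhang, and Banerjee (2021) and Castruccio (2026) for parametric stationary fields. On prediction, Stein (1988) and Kirchner and Bolin (2022) described when a fixed misspecified covariance is asymptotically harmless, and Putter and Young (2001) studied estimated covariances through contiguity. Teckentrup (2020) and Wang and Jing (2022) bounded the order of the prediction error under estimated or misspecified parameters.

Many different predictors have errors of the same order, so a finer criterion is needed. We use the *regret*, the excess mean squared error over kriging with the true $\sigma$. To our knowledge its minimax order has not been found before, even for Brownian motion. Under the assumptions of Section 2.1 we prove three main results.

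1. For known $\tau$, we give matching upper and lower bounds on the regret at the sites, without logarithmic gaps. The rate changes at $\beta=\nu$ and again at
$$\beta^*=\tfrac12\big(\nu+\sqrt{\nu^2+2\nu d}\big).$$
Plug-in kriging is rate optimal for $\beta\ge\nu$. Ordinary nonparametric regression is rate optimal for $\beta<\nu$.
2. If $\beta>\nu$ and $\tau^2\asymp n^{-\alpha}$ with $0\le\alpha<2\nu/d$, the result extends to unobserved locations and unknown $\tau$.
3. If $d\le2$, $\beta\ge\nu$, and $W$ corresponds to a spline penalty, a spatially adaptive smoothing spline also attains the minimax regret at the sites. This gives a connection of the kind Yang and Zhu sought, and it covers their model.

Section 2 defines the predictors, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement that follows the references.

## 2. Methodology

### 2.1. Model and kriging prediction

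Let $\Omega=[0,1]^d$, $N=n^{1/d}$, $\nu>0$ and $s=\nu+d/2$.

**Assumption 1.** The sites are at least $c/N$ apart, and every point of $\Omega$ is within $C/N$ of a site.

**Assumption 2.** $W$ is a centered continuous Gaussian field. Its reproducing kernel Hilbert space $\mathcal H$ is, with an equivalent norm, either the Sobolev space $H^s(\Omega)$ or $\{h\in H^s(\Omega):h(0)=0\}$. In the second case, called pinned, the sites are at least $c/N$ from $0$.

Matérn fields of smoothness $\nu$ satisfy Assumption 2. So does Brownian motion, with $d=1$ and $\nu=1/2$. The law of $W$ is known, except in Corollary 1.

**Definition 1.** For $\beta>0$, let $\|g\|_{C^\beta}$ be the maximum of the sup norms of the derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. For $M>1$, let $C^+_\beta(M)=\{\sigma:\|\sigma\|_{C^\beta}\le M,\ \sigma\ge1/M\}$.

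We identify a function with its vector of values at the sites, or with the corresponding diagonal matrix. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Let $\Gamma$ be the covariance matrix of $W$ at the sites, and put

$$\Sigma_\sigma=\sigma\Gamma\sigma+\tau^2I,\qquad G_\sigma=\tau^2\Sigma_\sigma^{-1},\qquad A_\sigma=I-G_\sigma .$$

The subscript $1$ on these matrices refers to $\sigma\equiv1$. The oracle kriging predictor is $p(x)=E\{f(x)\mid Z\}$, which equals $A_\sigma Z$ at the sites. The regret of a predictor $\hat f$ is

$$R(\hat f,\sigma)=\frac1nE|\hat f-f|^2-\frac1nE|p-f|^2=\frac1nE|\hat f-p|^2 .$$

Its counterpart for integrated squared error is $R_\Omega(\hat f,\sigma,\tau)=E\int_\Omega(\hat f-p)^2$.

### 2.2. Likelihood estimator

Take a finite list of covariance matrices $\Sigma^{(j)}$ and weights $\pi_j>0$ with $\sum\pi_j\le1$. Let $\hat\Sigma$ minimize

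$$Z^T(\Sigma^{(j)})^{-1}Z+\log\det\Sigma^{(j)}+4\log(1/\pi_j).\tag{2.1}$$

We use equal weights unless stated otherwise, so this is maximum likelihood over the list. The plug-in predictor $\hat p$ is the kriging predictor of the selected model.

### 2.3. Sieve selection

Define

$$K=(n/\tau^2)^{1/(2s)},\qquad\kappa=\min(K,N),\qquad m=\kappa^d,\qquad\lambda=(\kappa/K)^{2s}=\min(1,\tau^2N^{2\nu}).$$

Noise masks $W$ above frequency $K$, and $m$ is the effective sample size. Let $J=\lceil m^{1/(2\beta+d)}\rceil$. The sieve $\mathcal S\subset C^+_\beta(M)$ is a smallest $J^{-\beta}$-net of that class in the sup norm. It satisfies $\log\#\mathcal S=O(J^d)$ (van der Vaart and Wellner (1996, Theorem 2.7.1)).

For known $\tau$, the list is $\{\Sigma_w:w\in\mathcal S\}$. If we know only that $\tau^2=tn^{-\alpha}$ for some $t\in[1/M,M]$, we construct $\mathcal S$ as if $t=1$ and also let $t$ range over a grid of mesh $1/n$.

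### 2.4. Spatially adaptive smoothing splines

Call $W$ a *spline process* if $s$ is an integer and $\|h\|_{\mathcal H}^2=\int_\Omega|\mathcal Lh|^2$, where $\mathcal Lh=(c_a\partial^ah)_{|a|\le s}$ for constants $c_a$. Brownian motion is one, with $\mathcal Lh=h'$. In the plane, the thin-plate energy plus $\int h^2$ gives another.

Following Pintore, Speckman, and Holmes (2006), consider the minimizer over $g\in\mathcal H$ of

$$\sum_i\{Z_i-g(x_i)\}^2+\tau^2\int_\Omega w^{-2}|\mathcal Lg|^2 .\tag{2.2}$$

It is the kriging predictor for the field whose squared reproducing norm is $\int w^{-2}|\mathcal Lg|^2$. In general this field is not $wW$. For Brownian motion it is $\int_0^xw\,dW$. Let $\Gamma_w$ be its covariance matrix. We select $w\in\mathcal S$ by applying (2.1) to the matrices $\Gamma_w+\tau^2I$, and call the resulting spline $\hat g$.

## 3. Theoretical Results

The first result needs no assumption on the sites or the field. Write $\mathrm{KL}(\Sigma,\Sigma')$ for the Kullback–Leibler divergence between centered normal laws, with the expectation under $\Sigma$, and put

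$$\chi(\Sigma,\Sigma')=\|(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}\|_F^2 .$$

**Theorem 1.** *Let $Z\sim N(0,\Sigma)$, and suppose that $\Sigma$ and all $\Sigma^{(j)}$ are $\succeq bI$, with $b>0$. Put $r_0=\min_j\{\mathrm{KL}(\Sigma,\Sigma^{(j)})+2\log(1/\pi_j)\}$. Then*

$$E|(\hat\Sigma^{-1}-\Sigma^{-1})Z|^2\le8r_0/b,\qquad E\chi(\Sigma,\hat\Sigma)\le2r_0 .$$

**Remark 1.** The second bound is of the type due to Barron and Cover (1991). The first controls the regret, because $p=Z-\tau^2\Sigma^{-1}Z$ at the sites. Passing from likelihood to regret is familiar in empirical Bayes theory (Jiang and Zhang (2009); Chen and Wu (2026)). Bellec (2018) obtained oracle inequalities for convex combinations of linear smoothers. Theorem 1 concerns a single fitted covariance, and it yields the factor $\lambda$ needed below when the noise is small.

Define

$$D=\begin{cases}m^{d/(2\beta+d)}+m^{1-2(\beta-\nu)/d},&\beta\ge\nu,\\ \min\{n,\ (n/\tau^2)^{d/(2\beta+d)}\},&\beta<\nu.\end{cases}$$

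**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\beta>0$, $M>1$ and $\tau>0$ known. There is $m_0$ such that, for $m\ge m_0$, the oracle error $n^{-1}E|p-f|^2$ is of order $\tau^2m/n$ throughout $C_\beta^+(M)$, and*

$$\inf_{\hat f}\ \sup_{\sigma\in C^+_\beta(M)}R(\hat f,\sigma)\asymp\frac{\lambda\tau^2D}{n}.\tag{3.1}$$

*The infimum is over all predictors. Neither $m_0$ nor the implied constants depend on $n$ or $\tau$. For $\beta\ge\nu$, the rate is attained by $\hat p$. For $\beta<\nu$, it is attained by piecewise polynomial regression with a global bin width, or by $Z$ itself when $D=n$.*

Table 1. The rate (3.1) for fixed $\tau$. The oracle error has order $n^{-2\nu/(2\nu+d)}$.

| Smoothness of $\sigma$ | Minimax regret | Regret divided by oracle error |
|---|---|---|
| $\beta<\nu$ | $n^{-2\beta/(2\beta+d)}$ | tends to infinity |
| $\nu\le\beta\le\beta^*$ | $n^{-2\beta/(2\nu+d)}$ | order one if $\beta=\nu$, otherwise tends to zero |
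| $\beta\ge\beta^*$ | $n^{-1+d^2/\{(2\beta+d)(2\nu+d)\}}$ | tends to zero |

**Remark 2.** For $\beta\ge\nu$, the first term of $D$ is the cost of learning how much to smooth at each location. The second arises because the oracle also knows the fine detail that $\sigma$ contributes to the path of $f$. This resembles the effect of a rough mean on variance estimation in Wang et al. (2008), although here one function plays both roles.

**Remark 3.** For Brownian motion, $\beta^*=(1+\sqrt5)/4$. If $\beta>1/2$ and $\tau^2=n^{-\alpha}$ with any $\alpha\ge0$, the error of $\hat p$ divided by the oracle error tends to one. No predictor has smaller error than the oracle. Thus the loss to local polynomials that Yang and Zhu observed for large errors is not an asymptotic limitation of plug-in kriging.

The rate is unchanged when the covariance of $W$ is also unknown, within a class of comparable size.

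**Corollary 1.** *In Theorem 2, let $\beta\ge\nu$, and let the covariance matrix of $W$ be an unknown member of a set $\mathcal G\ni\Gamma$ whose members lie between $\Gamma/M$ and $M\Gamma$. Suppose that for each $\delta\in(0,1)$ there is $\mathcal G_\delta\subset\mathcal G$, with $\log\#\mathcal G_\delta\le C\delta^{-d/\beta}$, such that each $\Gamma'\in\mathcal G$ satisfies $e^{-\delta}\Gamma''\preceq\Gamma'\preceq e^\delta\Gamma''$ for some $\Gamma''\in\mathcal G_\delta$. Then the minimax regret over $C^+_\beta(M)\times\mathcal G$ has order (3.1). It is attained by plug-in kriging over $\mathcal S\times\mathcal G_\delta$, with $\delta=J^{-\beta}$.*

This covers a Matérn range in a compact subset of $(0,\infty)$, by comparison of spectral densities. By comparison of norms, it also covers spatially varying range and anisotropy given by $\int(\mathcal Lh)^Tc(x)\mathcal Lh$, where the matrix field $c$ is uniformly positive definite and lies in a $C^\beta$ ball.

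**Theorem 3.** *Let Assumptions 1 and 2 hold and $\beta>\nu$. Suppose $\tau^2=tn^{-\alpha}$, where $\alpha\in[0,2\nu/d)$ is known and $t\in[1/M,M]$ is unknown. For large $n$, uniformly over $t$ and $\sigma\in C_\beta^+(M)$, the estimators of Section 2.3 satisfy*

$$R(\hat p,\sigma)+R_\Omega(\hat p,\sigma,\tau)\lesssim\frac{\tau^2D}n,\qquad E\int_\Omega(\hat\sigma-\sigma)^2\lesssim\frac Dm,\qquad E\Big(\frac{\hat\tau^2}{\tau^2}-1\Big)^2\lesssim\frac Dn .$$

*Moreover, $\inf_{\hat f}\sup_\sigma R_\Omega(\hat f,\sigma,\tau)\gtrsim\tau^2D/n$, even if $\tau$ is known.*

**Remark 4.** Fixed error variance is the case $\alpha=0$. For $\beta\ge\beta^*$, the bound for $\hat\sigma$ is $m^{-2\beta/(2\beta+d)}$. For Brownian motion and fixed $\tau$, this is the rate $n^{-\beta/(2\beta+1)}$ of Munk and Schmidt-Hieber (2010a).

**Theorem 4.** *In Theorem 2, suppose that $d\le2$, $\beta\ge\nu$, and $W$ is a spline process. Then $\sup_{\sigma\in C_\beta^+(M)}R(\hat g,\sigma)\asymp\lambda\tau^2D/n$.*

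**Remark 5.** It follows that $n^{-1}E|\hat g-\hat p|^2\lesssim\lambda\tau^2D/n$. In order of magnitude, the adaptive spline and plug-in kriging differ by no more than the unavoidable cost of not knowing $\sigma$. In one dimension, Wang, Du, and Shen (2013) relate such splines to kernel smoothers with variable bandwidth.

## 4. Discussion

In model (1.1), the value of estimating $\sigma$ depends on its smoothness relative to $W$. For $\beta>\nu$, plug-in kriging asymptotically matches the oracle at the sites whenever the effective sample size grows. For $\beta<\nu$, no predictor improves on the worst-case rate of ordinary regression.

We have identified rates and not constants, so the comparison of likelihood with cross-validation in Stein (1990) is not extended here. The sieve uses $\beta$ and $M$ and is exponentially large, and we make no claim about computation. At unobserved locations, the cases $\beta\le\nu$ and $\alpha\ge2\nu/d$ are not covered.

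---

# Supplementary Material: Proofs

## S1. Preliminaries

Constants do not depend on $n$, $\tau$ or $\sigma\in C^+_\beta(M)$, and $o(\cdot)$ refers to $m\to\infty$. We use $\lambda/\tau^2=\kappa^{2s}/n$ throughout. For $\beta\ge\nu$,

$$D\asymp J^d+\kappa^{2s-2\beta}\lesssim m,\qquad mJ^{-2\beta}\asymp J^d=o(m),$$

and every power of $\log\kappa$ is $O(D)$.

Let $\mathcal P_T$ be the partition of $\Omega$ into cubes of side $1/T$, and let $\Omega_0=[1/4,3/4]^d$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $\Omega_0$. Its rescaling to a cube $B$ is $\psi_B$.

We use the following standard facts. The first two follow from the Littlewood–Paley decomposition after extension from $\Omega$ (Bahouri, Chemin, and Danchin (2011, Chapter 2)).

**(F1)** $\|gh\|_{H^s}\lesssim\|g\|_{H^s}\|h\|_\infty+\|g\|_\infty\|h\|_{H^s}$. For $s'>s$, the last term may be replaced by $\|g\|_2\|h\|_{C^{s'}}$.

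**(F2)** For $T\ge2$ there is a linear smoothing map $g\mapsto g^{(T)}$ with $\|g^{(T)}\|_\infty\lesssim\|g\|_\infty$. If $\|g\|_{C^\beta}\le1$, then $\|g-g^{(T)}\|_\infty\lesssim T^{-\beta}$, and for fixed $r>0$ the $H^r$ and $C^r$ norms of $g^{(T)}$ are $O(T^{r-\beta}+\log T)$.

**(F3)** For disjoint cubes of side $1/T\le1$, scaling and interpolation give
$$\Big\|\sum a_B\psi_B\Big\|_{H^s}^2\lesssim T^{2\nu}\sum a_B^2,\qquad\Big\|\sum a_B\psi_B\Big\|_{C^\beta}\lesssim T^\beta\max|a_B| .$$
The same holds with $\psi/(1+\delta\psi)$ in place of $\psi$, uniformly in $0\le\delta\le1$.

**(F4)** For $h\in H^s$ there are polynomials $h_B$ of degree less than $s$ with $\sum_{B\in\mathcal P_T}\sup_B|h-h_B|^2\lesssim T^{-2\nu}\|h\|_{H^s}^2$ (Dupont and Scott (1980), with the Sobolev embedding).

**(F5)** There is $c_0\in(0,1)$ such that, for $T\le c_0N$ and $B\in\mathcal P_T$, we have $\sum_{x_i\in B}g(x_i)^2\asymp nT^{-d}\sup_Bg^2$ for all $g$ in the span of $\psi_B$ and the polynomials of degree at most $s+\beta$. This follows from Assumption 1 and equicontinuity in a finite-dimensional space.

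**(F6)** For $0<b<\nu$, $\|W\|_{C^b}$ has all moments. Also $p_0=P(1\le W\le3\text{ on }\Omega_0)>0$. These follow from the Kolmogorov, Fernique and support theorems (Bogachev (1998)).

**(F7)** If $\xi$ has independent standard normal or Rademacher coordinates, then for every matrix $\Phi\neq0$ and vector $y$,
$$P(|\Phi\xi-y|<\|\Phi\|_F/2)\le2\exp(-c\|\Phi\|_F^2/\|\Phi\|^2)$$
(Rudelson and Vershynin (2013, Corollary 2.4)).

**Lemma 1.** *Let $\sigma,\sigma'\in C_\beta^+(M)$.*

*(a) $\Sigma_\sigma\succeq c(\tau^2/\lambda)I$, so $\|G_\sigma\|\lesssim\lambda$. Also $\Sigma_\sigma^{-1}\preceq M^2\sigma^{-1}\Sigma_1^{-1}\sigma^{-1}$.*

*(b) If $T\le c_0\kappa$ and $u\in\mathrm{span}\{\psi_B:B\in\mathcal P_T\}$, then $u^TA_1u\gtrsim|u|^2$.*

*(c) $\|A_\sigma\|_F^2\le\mathrm{tr}A_\sigma\asymp m$. For each $\eta>0$, all but at most $\eta m$ eigenvalues of $G_1$ exceed $c_\eta\lambda$.*

*(d) We have*
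$$A_{\sigma'}-A_\sigma=A_{\sigma'}(1-\sigma/\sigma')G_\sigma+G_{\sigma'}(\sigma'/\sigma-1)A_\sigma .\tag{S.1}$$

*Proof.* (a) Any vector $v$ can be interpolated by bumps of width $c/N$ centered at the sites. Hence $\Gamma$ is invertible. Since $v^T\Gamma^{-1}v$ is the least squared $\mathcal H$-norm of an interpolant, (F3) gives $\Gamma\succeq cN^{-2\nu}I$. Now use $\tau^2/\lambda=\max(\tau^2,N^{-2\nu})$. The last claim follows from $\Sigma_\sigma=\sigma(\Gamma+\tau^2\sigma^{-2})\sigma$.

(b) By (F3) and (F5),
$$u^TA_1^{-1}u=|u|^2+\tau^2u^T\Gamma^{-1}u\lesssim(1+\tau^2T^{2s}/n)|u|^2\lesssim|u|^2 .$$
Apply $|u|^4\le(u^TA_1u)(u^TA_1^{-1}u)$.

(c) The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $\Gamma$ are the squared semi-axes of the unit ball of $\mathcal H$ restricted to the sites. For $T\le N$, (F4) puts this ellipsoid within squared distance $O(nT^{-2s})$ of a subspace of dimension $O(T^d)$. With $\gamma_1\lesssim n$, this gives $\gamma_j\lesssim nj^{-2s/d}$. Therefore
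$$\mathrm{tr}A_1\lesssim\sum_{j\le n}\min(1,K^{2s}j^{-2s/d})\lesssim m,$$
and $\tau^2/(\tau^2+\gamma_j)\ge c_\eta\lambda$ for $j>\eta m$. Part (b) gives $\mathrm{tr}A_1\gtrsim m$. The eigenvalues of $\sigma\Gamma\sigma$ are within a factor $M^2$ of the $\gamma_j$, so $\mathrm{tr}A_\sigma\asymp\mathrm{tr}A_1$.

(d) Put $\Xi=\tau^2(\sigma\Gamma\sigma)^{-1}$, and define $\Xi'$ likewise. Then $A_\sigma=(I+\Xi)^{-1}$, $G_\sigma=\Xi A_\sigma=A_\sigma\Xi$, and $A_{\sigma'}-A_\sigma=A_{\sigma'}(\Xi-\Xi')A_\sigma$. Finally, $\Xi-\Xi'=(1-\sigma/\sigma')\Xi+\Xi'(\sigma'/\sigma-1)$. ∎

**Lemma 2.** *Let $f,f'$ be jointly normal centered vectors, and let $\Sigma=\mathrm{Cov}(f)+\tau^2I$, $\Sigma'=\mathrm{Cov}(f')+\tau^2I$ and $g=f'-f$. Then $\mathrm{KL}(\Sigma,\Sigma')\le E\,g^T(\Sigma^{-1}+\Sigma'^{-1})g$.*

*Proof.* The symmetrized divergence equals $\frac12\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\|_F^2$. Write $f=F\xi$ and $f'=F'\xi$ with $\xi$ standard normal. Then $\Sigma'-\Sigma=(F'-F)F'^T+F(F'-F)^T$. Both $\Sigma^{-1/2}F$ and $\Sigma'^{-1/2}F'$ are contractions, and the claim follows. ∎

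Define

$$q(v)=v^T\Sigma_1^{-1}v=\min_{h\in\mathcal H}\{\|h\|_{\mathcal H}^2+|v-h|^2/\tau^2\},\qquad Q(\rho)=Eq(\rho W).$$

Lemmas 1(a) and 2 give $q(v)\lesssim\kappa^{2s}|v|^2/n$ and

$$\mathrm{KL}(\Sigma_\sigma,\Sigma_{\sigma'})\lesssim Q(\sigma'/\sigma-1)+Q(\sigma/\sigma'-1).\tag{S.2}$$

**Lemma 3.** *(a) $Q(\rho)\lesssim\kappa^{2s}\|\rho\|_\infty^2$.*

*(b) $Q(\rho)\lesssim m\|\rho\|_\infty^2+\|\rho\|_{H^s}^2$.*

*(c) If $\beta\ge\nu$ and $\|\rho\|_{C^\beta}\lesssim1$, then $Q(\rho)\lesssim m\|\rho\|_\infty^2+D$.*

*Proof.* Part (a) follows from the bound on $q$. For (b), let $U(x)=E\{W(x)\mid Z\}$ in the model with $\sigma\equiv1$. Then $E\|U\|_{\mathcal H}^2=\mathrm{tr}A_1$ and $E|W-U|^2=\tau^2\mathrm{tr}A_1$. Jensen's inequality gives $E\|U\|_\infty^2\le E\|W\|_\infty^2$. Take $h=\rho U$ in the formula for $q$ and use (F1). For (c), apply (b) to $\rho^{(\kappa)}$ and (a) to $\rho-\rho^{(\kappa)}$. ∎

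## S2. Proof of Theorem 1

Fix $j$. Put $\Psi=\Sigma^{1/2}(\Sigma^{(j)})^{-1}\Sigma^{1/2}$, with eigenvalues $\mu_i$, and $t_i=(\mu_i-1)/(\mu_i+1)$. Then $\chi_j:=\chi(\Sigma,\Sigma^{(j)})=\sum t_i^2$. Let $\xi_i$ be the coordinates of $\Sigma^{-1/2}Z$ in an eigenbasis of $\Psi$. Since $I+\Psi\preceq2\Sigma/b$,

$$\Sigma^{-1}\preceq(2/b)(I+\Psi)^{-1}.\tag{S.3}$$

Consequently

$$|\{(\Sigma^{(j)})^{-1}-\Sigma^{-1}\}Z|^2=|\Sigma^{-1/2}(\Psi-I)\Sigma^{-1/2}Z|^2\le\frac2bV_j,\qquad V_j=\sum_i\frac{(\mu_i-1)^2}{1+\mu_i}\xi_i^2 .$$

Twice the log likelihood ratio is $\Lambda_j=\sum\{(\mu_i-1)\xi_i^2-\log\mu_i\}$, which has mean $2\mathrm{KL}(\Sigma,\Sigma^{(j)})$. Because $1-t_i^2/2\ge(1-t_i^2)^{1/2}=2\sqrt{\mu_i}/(1+\mu_i)$,

$$Ee^{V_j/8-\Lambda_j/4}=\prod_i\mu_i^{1/4}\Big\{\frac{1+\mu_i}2\Big(1-\frac{t_i^2}2\Big)\Big\}^{-1/2}\le1 .$$

Also $Ee^{-\Lambda_j/4}=\prod(1-t_i^2)^{1/4}\le e^{-\chi_j/4}$.

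Let $Y_j$ be either $V_j/8$ or $\chi_j/4$. In both cases $E\sum_j\pi_je^{Y_j-\Lambda_j/4}\le1$. Keep only the selected index $\hat\jmath$ and apply Jensen's inequality. By (2.1),

$$EY_{\hat\jmath}\le E\{\Lambda_{\hat\jmath}/4+\log(1/\pi_{\hat\jmath})\}=E\min_j\{\Lambda_j/4+\log(1/\pi_j)\}\le r_0/2 .$$

Both bounds follow. ∎

## S3. Proof of Theorem 2 and Corollary 1

The oracle error is $\tau^2\mathrm{tr}A_\sigma/n\asymp\tau^2m/n$.

**Upper bounds.** Let $\beta\ge\nu$, and take $w\in\mathcal S$ within $J^{-\beta}$ of $\sigma$. By (S.2) and Lemma 3(c), $\mathrm{KL}(\Sigma_\sigma,\Sigma_w)\lesssim D$. Theorem 1 applies with $r_0\lesssim D$ and $b\asymp\tau^2/\lambda$. It gives $E|\hat p-p|^2\lesssim\tau^4D/b\asymp\lambda\tau^2D$.

Let $\beta<\nu$. If $D=n$, use $R(Z,\sigma)=\tau^2\mathrm{tr}G_\sigma/n\lesssim\lambda\tau^2$. Otherwise $\lambda=1$. Fit polynomials of degree less than $\beta$ by least squares on the cubes of $\mathcal P_T$, with $T^d\asymp D$. By (F6), the risk, and hence the regret, is $O(T^{-2\beta}+\tau^2T^d/n)=O(\tau^2D/n)$.

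**First lower bound.** For $\beta\ge\nu$ we prove a lower bound of order $\lambda\tau^2J^d/n$. Let $\delta=aJ^{-\beta}$ and

$$\sigma_\theta=1+\delta\sum_{B\in\mathcal P_J}\theta_B\psi_B,\qquad\theta\in\Theta\subset\{0,1\}^{\mathcal P_J}.$$

By the Varshamov–Gilbert bound, we can take $\log\#\Theta\asymp J^d$ with pairwise Hamming distances at least $J^d/8$. For small $a$, these functions belong to $C_\beta^+(M)$. By (S.2), Lemma 3(b) and (F3),

$$\mathrm{KL}(\Sigma_{\sigma_\theta},\Sigma_1)\lesssim\delta^2(m+J^{2s})\lesssim a^2J^d,$$

since $2s\le2\beta+d$. Fix $a$ small. By Fano's inequality, every estimator of $\theta$ has average error probability at least $1/2$ (Tsybakov (2009, Chapter 2)).

We next show that the oracle predictors are separated. Take two distinct members $\sigma,\sigma'$ of the family, and put $\varphi=\sigma'-\sigma$ and $\Delta=A_{\sigma'}-A_\sigma$. By (S.1), $\|\Delta\|\lesssim\delta\lambda$ and $\|A_{\sigma_\theta}-A_1\|_F\lesssim\delta\lambda\sqrt m$. Substituting the latter bound into (S.1) gives

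$$\|\Delta-A_1\varphi G_1-G_1\varphi A_1\|_F\lesssim\delta^2\lambda\sqrt m .$$

The Frobenius inner product of $A_1\varphi G_1$ and $G_1\varphi A_1$ is $\mathrm{tr}\{(\varphi A_1G_1)^2\}$. It is nonnegative because $A_1G_1\succeq0$. So their sum has Frobenius norm at least $\|A_1\varphi G_1\|_F$.

Choose a multiple $T$ of $4J$ with $T\asymp\kappa$ and $T\le c_0\kappa$. On at least $c_1m$ cubes of $\mathcal P_T$, $\varphi$ is constant and equal to $\pm\delta$. On the span of their bumps, Lemma 1(b) gives $|A_1\varphi u|\gtrsim\delta|u|$. Intersect this span with the spectral subspace of $G_1$ given by Lemma 1(c) with $\eta=c_1/2$. Each $u$ in the intersection equals $G_1v$ with $|v|\lesssim|u|/\lambda$. Thus $A_1\varphi G_1$ has at least $c_1m/2$ singular values above $c\delta\lambda$. For large $m$,

$$\|\Delta\|_F\gtrsim\delta\lambda\sqrt m,\qquad\|\Delta\|_F^2/\|\Delta\|^2\gtrsim m .$$

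By Lemma 1(a), under any $\sigma_\theta$ we can write $Z=Z'+(c\tau^2/\lambda)^{1/2}\xi$, with $\xi$ standard normal and independent of $Z'$. By (F7),

$$|\Delta Z|^2\ge c\lambda\tau^2\delta^2m\asymp\lambda\tau^2J^d$$

except with probability $2e^{-cm}$. There are at most $4^{J^d}=e^{o(m)}$ pairs, so this holds for all pairs with probability at least $3/4$.

Given $\hat f$, estimate $\theta$ by the nearest $A_{\sigma_\theta}Z$. With average probability at least $1/4$, this estimate is wrong while the separation holds. On that event $|\hat f-p|^2\gtrsim\lambda\tau^2J^d$, as required.

**Second lower bound.** Let $D_2=\kappa^{2s-2\beta}$ if $\beta\ge\nu$, and $D_2=D$ otherwise. We prove a lower bound of order $\lambda\tau^2D_2/n$.

Take a multiple $T\le c_0N$ of $4$, with $T^d\asymp m$ if $\beta\ge\nu$ and $T^d\asymp D$ otherwise. The number $k=(T/2)^d$ of cubes of $\mathcal P_T$ in $\Omega_0$ satisfies $k\gtrsim\max(m,D_2)$. Put

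$$\delta^2=a^2D_2\kappa^{-2s},\qquad r=\lambda\delta\sqrt n,\qquad\text{so that } r^2=a^2\lambda\tau^2D_2 .$$

We have $\delta\lesssim aT^{-\beta}$ in each case:

- If $\beta\ge\nu$, then $\delta=a\kappa^{-\beta}$.
- If $\beta<\nu$ and $K\ge N$, then $\delta=aN^{-\nu}$.
- If $\beta<\nu$ and $K<N$, then $\delta^2=a^2\tau^2D/n\le a^2D^{-2\beta/d}$.

Let $\sigma=1+\varphi_\theta$, where $\varphi_\theta=\delta\sum_{B\subset\Omega_0}\theta_B\psi_B$ and $\theta$ is uniform on $\{-1,1\}^k$. For small $a$, $\sigma\in C_\beta^+(M)$. By (S.2) and Lemma 3(a), $\mathrm{KL}(\Sigma_\sigma,\Sigma_1)\lesssim a^2k$.

Put $u=p/\sigma$, the oracle predictor of $W$. Identity (S.1) with $\sigma'\equiv1$ gives

$$p-A_1Z=A_1\varphi_\theta G_\sigma Z+G_1\varphi_\theta u .$$

Given $\theta$, $\mathrm{Cov}(G_\sigma Z)=\tau^2G_\sigma$. So the first term has second moment $O(\tau^2\lambda\delta^2m)=O(r^2\kappa^{-2\nu})$. Also $E|u-W|^2\lesssim\tau^2m\le n\kappa^{-2\nu}$. Since $\delta\to0$, it follows that

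$$E|p-A_1Z-G_1\varphi_\theta W|^2=o(r^2),\qquad E|A_1Z-W|^2=o(n).$$

Let $V$ be $A_1Z$ with each coordinate clipped to $[1,3]$. Define the linear map $\Phi\theta=G_1(\varphi_\theta V)$, whose matrix depends only on $Z$. On the event in (F6), $|\varphi_\theta(V-W)|\le\delta|A_1Z-W|$. Hence, on that event,

$$|p-A_1Z-\Phi\theta|=o_P(r).\tag{S.4}$$

The map $\theta\mapsto\varphi_\theta V$ has orthogonal columns with norms of order $\delta\sqrt{n/k}$. Lemma 1(a), and Lemma 1(c) with $\eta m\le k/2$, therefore give $\|\Phi\|\lesssim r/\sqrt k$ and $\|\Phi\|_F\ge2c_2r$ for every $Z$. These constants do not depend on $a$.

Consider the event $F=\{|\hat f-A_1Z-\Phi\theta|<c_2r\}$. If $Z\sim N(0,\Sigma_1)$ were independent of $\theta$, (F7) would give $F$ probability at most $2e^{-ck}$. The true joint law of $(\theta,Z)$ has divergence $O(a^2k)$ from that product law. By the data-processing inequality,

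$$P(F)\le\frac{Ca^2k+\log2}{ck-\log2}\le\frac{p_0}4$$

for small fixed $a$ and large $m$. With (S.4), this gives $P(|\hat f-p|\ge c_2r/2)\ge p_0/2$. The average regret is thus at least a constant times $r^2/n$. The two lower bounds together prove (3.1). ∎

**Proof of Corollary 1.** The lower bound holds because $\Gamma\in\mathcal G$. For the upper bound, let $(\sigma,\Gamma')$ be the truth and $(w,\Gamma'')$ its sieve approximation, with $\delta=J^{-\beta}$. Couple

$$W'=\Gamma'^{1/2}\xi,\qquad W''=\Gamma'^{1/2}(\Gamma'^{-1/2}\Gamma''\Gamma'^{-1/2})^{1/2}\xi .$$

Then $\mathrm{Cov}(W''-W')\preceq C\delta^2\Gamma$. Lemma 1(a) holds for both models up to constants. Lemma 2, with $g=(w-\sigma)W'+w(W''-W')$, bounds the divergence by a constant times

$$Q(w/\sigma-1)+Q(\sigma/w-1)+\delta^2\{Q(w/\sigma)+Q(1)\}\lesssim D .$$

The list has log cardinality $O(J^d)$, so Theorem 1 applies as before. ∎

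## S4. Proof of Theorem 3

Here $N/K$ grows as a power of $n$. Thus $\kappa=K$, $\lambda=1$ and $m=o(n)$.

For $\varphi$ with $\|\varphi\|_{C^\beta}\lesssim1$, define a step function $e>0$ as follows. On each cube of $\mathcal P_J$, $e^2$ is the mean of $\varphi^2$ plus $J^{-2\beta}$. Taylor expansion and equivalence of norms on polynomials give

$$|\partial^a\varphi|\lesssim J^{|a|}e\quad(|a|<\beta),\qquad\|e\|_2^2=\|\varphi\|_2^2+J^{-2\beta}.\tag{S.5}$$

**Lemma 4.** *Let $(\sigma,\tau)$ and $(\sigma',\tau')$ satisfy the conditions of Theorem 3, with data covariances $\Sigma$ and $\Sigma'$. Put $\varphi=\sigma'-\sigma$ and $\eta=\tau'^2/\tau^2-1$. Then*
$$m\|e\|_2^2+n\eta^2\lesssim\chi(\Sigma,\Sigma')+D .$$

*Proof.* Write $\chi=\chi(\Sigma,\Sigma')$. Let $T$ be a multiple of $J$ with $K\le T\le c_0N$, and put $\omega=(K/T)^{2s}\le1$.

*Step 1: local contrasts.* For $B\in\mathcal P_T$, regress $\psi_B$ on the polynomials of degree at most $s+\beta$ over the sites in $B$. Let $v_B$ be the residual vector scaled to unit length. By (F5), $v_B^T\psi_B\gtrsim(n/T^d)^{1/2}$. Thus, by (F3),

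$$\mathrm{Var}(v_B^TW)\ge(v_B^T\psi_B)^2/\|\psi_B\|_{\mathcal H}^2\gtrsim\tau^2\omega .$$

If $\ell_B$ is a polynomial of degree less than $\beta$, then $v_B^T(\ell_Bh)=v_B^T\{\ell_B(h-h_B)\}$, with $h_B$ from (F4). Taking the supremum over the unit ball of $\mathcal H$ gives

$$\big\|\mathrm{Cov}\{(v_B^T\ell_BW)_B\}\big\|\lesssim\tau^2\omega\max_B\sup_B\ell_B^2 .\tag{S.6}$$

Let $t_B$ be the Taylor polynomial of $\sigma$ of degree $\lceil\beta\rceil-1$ at the center $y_B$ of $B$. Let $S$ be the covariance of $(v_B^TZ/\tau)_B$, and let $S_0$ be that of $(v_B^T(t_BW+\epsilon)/\tau)_B$. Define $S'$ and $S_0'$ under $(\sigma',\tau')$, still dividing by $\tau$. By (S.6), $\|S_0\|+\|S_0'\|\lesssim1$.

*Step 2: comparison of covariances.* We can write $S_0=FF^T$ and $S=(F+F_1)(F+F_1)^T$, where the Taylor remainder satisfies $\|F_1\|_F^2\lesssim nT^{-2\beta}/\tau^2\le D$. Since $S-S_0=(F+F_1)F_1^T+F_1F^T$, the resolvent identity gives

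$$\|(I+S)^{-1}-(I+S_0)^{-1}\|_F\le\|F_1\|_F\lesssim\sqrt D .$$

The same holds with primes.

The matrix defining $\chi$ is compressed when one passes to linear contrasts. It is multiplied on both sides by contractions when $I$ is added to both covariances. So $\chi(I+S,I+S')\le\chi$. Applying (S.3) to this pair, with $b=1$, gives

$$\|(I+S)^{-1}-(I+S')^{-1}\|_F^2\le4\chi .$$

As $S_0$ and $S_0'$ are bounded, another use of the resolvent identity yields

$$\|S_0'-S_0\|_F^2\lesssim\chi+D.\tag{S.7}$$

*Step 3: diagonal entries.* By (S.5), on $B$ we have $t_B'-t_B=\varphi(y_B)+O(eJ/T)$. Also $t_B'+t_B=(\sigma'+\sigma)(y_B)+O(1/T)$. Using (S.6) for a single cube,

$$\begin{aligned}(S_0'-S_0)_{BB}&=\eta+\tau^{-2}\mathrm{Cov}\{v_B^T(t_B'-t_B)W,\ v_B^T(t_B'+t_B)W\}\\&=\eta+\omega g_B\varphi(y_B)+O\{\omega e(y_B)J/T\},\end{aligned}$$

where $g_B\asymp1$. Moreover, $|\varphi-\varphi(y_B)|\lesssim(J/T)^{\min(\beta,1)}e$ on $B$.

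First take $T\asymp K$. Summing squares and using (S.7),

$$m\|e\|_2^2\lesssim\chi+D+m\eta^2+o(m)\|e\|_2^2 .$$

Next take $T\asymp N$, for which $n\omega^2\asymp m(K/N)^{4s-d}=o(m)$. This gives

$$n\eta^2\lesssim\chi+D+o(m)\|e\|_2^2 .$$

Add the two inequalities and use $m=o(n)$. ∎

**Estimation, and regret at the sites.** Take $w\in\mathcal S$ nearest to $\sigma$, so that $\mathrm{KL}(\Sigma_\sigma,\Sigma_w)\lesssim D$. Rounding $\tau^2$ to the grid changes $\Sigma_w$ by a factor $1+O(1/n)$ in the matrix order. Since $\mathrm{tr}(\Sigma_w^{-1}\Sigma_\sigma)\le2n+4\mathrm{KL}(\Sigma_\sigma,\Sigma_w)$, the divergence remains $O(D)$. The grid adds $O(\log n)=O(D)$ to the log cardinality, so $r_0\lesssim D$.

From now on, $e$ and $\eta$ refer to $(\sigma',\tau')=(\hat\sigma,\hat\tau)$. Theorem 1 and Lemma 4 give

$$E\|e\|_2^2\lesssim D/m,\qquad E\eta^2\lesssim D/n,\tag{S.8}$$

which prove the two estimation bounds. At the sites,

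$$p-\hat p=\hat\tau^2(\hat\Sigma^{-1}-\Sigma_\sigma^{-1})Z+\eta\tau^2\Sigma_\sigma^{-1}Z .$$

By Theorem 1, the first term has second moment $O(\tau^2D)$. With $\xi=\Sigma_\sigma^{-1/2}Z$, the second has second moment at most

$$\tau^2E(\eta^2|\xi|^2)\lesssim\tau^2\{nE\eta^2+E(|\xi|^2-2n)_+\}\lesssim\tau^2D,$$

because $\eta$ is bounded. Hence $R(\hat p,\sigma)\lesssim\tau^2D/n$.

**Interpolation.** Let $\mathcal Iv$ be the interpolant of $v$ with least $\mathcal H$-norm. By the proof of Lemma 1(a), $\|\mathcal Iv\|_{H^s}\lesssim N^s|v|/\sqrt n$. For $h\in H^s$ and $L\ge1$,

$$\|h\|_2\lesssim\frac{|h|}{\sqrt n}+N^{-s}\|h\|_{H^s},\qquad\frac{|h|}{\sqrt n}\lesssim L^{d/2}\|h\|_2+L^{-\nu}N^{-s}\|h\|_{H^s}.$$

The first inequality follows from (F4) and (F5) with $T=\lfloor c_0N\rfloor$. The second follows from (F4) with $T=\lceil LN\rceil$, since each cube then holds $O(1)$ sites. Taking $L$ large gives

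$$\|\mathcal Iv\|_2\asymp|v|/\sqrt n.\tag{S.9}$$

The map $\mathcal I$ is an orthogonal projection in $\mathcal H$. So, for continuous $g$ and any $h\in\mathcal H$,

$$\|g-\mathcal Ig\|_2\lesssim\|g-h\|_2+|g-h|/\sqrt n+N^{-s}\|h\|_{H^s}.\tag{S.10}$$

Put $u=p/\sigma=E(W\mid Z)$, $\rho=\sigma/\hat\sigma-1$ and $\tilde p=\hat\sigma\mathcal I(p/\hat\sigma)$. Since $u=\mathcal Iu$,

$$p-\tilde p=\hat\sigma\{\rho u-\mathcal I(\rho u)\}.$$

Fix $0<b<\nu$ and $s'>s$. By Jensen's inequality and (F6), all moments of $U=\|u\|_{C^b}$ are bounded. Let $\tilde u=u^{(N)}$, with its value at $0$ subtracted in the pinned case. Then

$$\|\tilde u\|_\infty\lesssim U,\qquad\|u-\tilde u\|_\infty\lesssim UN^{-b},\qquad\|\tilde u\|_{C^{s'}}\lesssim UN^{s'-b}.$$

Also $|\rho|\lesssim e$, $\|\rho\|_{C^\beta}\lesssim1$ and $|e|/\sqrt n\lesssim\|e\|_2$. Apply (S.10) with $g=\rho u$ and $h=\rho^{(N)}\tilde u$, and use the second form of (F1). This gives

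$$\|p-\tilde p\|_2\lesssim U\big(N^{s'-s-b}\|e\|_2+N^{-\beta}+N^{-s}\log N\big).$$

For any $\gamma>0$, truncating $U^2$ at $n^\gamma$ and using (S.8) shows that $E(U^2\|e\|_2^2)\lesssim n^\gamma D/m$. Now $\tau^2D/n=K^{-2\nu}D/m$ exceeds both $K^{-2\beta}$ and $K^{-2s}$, and $N/K$ grows as a power of $n$. Choosing $\nu-b$, $s'-s$ and $\gamma$ small enough, we obtain

$$E\|p-\tilde p\|_2^2=o(\tau^2D/n).\tag{S.11}$$

**Regret over the domain.** Both $\hat p$ and $\tilde p$ lie in $\mathcal V=\hat\sigma\cdot\mathrm{range}(\mathcal I)$, and $\tilde p=p$ at the sites. By (S.9), $\|\hat p-\tilde p\|_2^2\lesssim|\hat p-p|^2/n$. With (S.11), this proves the upper bound for $R_\Omega$.

Conversely, given any $\hat f$, let $\check f$ be its $L^2$ projection onto $\mathcal V$. This is a function of the data alone. By (S.9),

$$|\check f-p|/\sqrt n\lesssim\|\check f-\tilde p\|_2\le\|\hat f-p\|_2+\|p-\tilde p\|_2 .$$

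Thus $R(\check f,\sigma)\lesssim R_\Omega(\hat f,\sigma,\tau)+o(\tau^2D/n)$ uniformly in $\sigma$. Theorem 2 now gives the lower bound. ∎

## S5. Proof of Theorem 4

The lower bound is in Theorem 2. Let $\delta=J^{-\beta}$, and take $w\in\mathcal S$ within $\delta$ of $\sigma$. Every candidate covariance is $\succeq M^{-2}\Sigma_1$. By Theorem 1, it suffices to show that $\mathrm{KL}(\Sigma_\sigma,\Gamma_w+\tau^2I)\lesssim D$. We do this by coupling the two fields.

Let $h=\sigma^{(\kappa)}$. For large $m$, $h\ge1/(2M)$ and $\|h-w\|_\infty\lesssim\delta$. Define operators from $\mathcal H$ to vector-valued $L^2$ by

$$L_0g=\mathcal L(g/h),\qquad L_1g=w^{-1}\mathcal Lg,\qquad\mathcal E=L_1-L_0 .$$

Write $L^+=(L^*L)^{-1}L^*$ for the Moore–Penrose inverse. Then $L_0^+=h\mathcal L^+$ and $\|L_1^+\|\lesssim1$.

Let $\xi$ be vector-valued white noise. A bounded operator $\Phi:L^2\to\mathcal H$ defines a Gaussian field $\Phi\xi$ whose covariance is at most $\|\Phi\|^2$ times that of $W$. In particular, $E\|\Phi\xi\|_\infty^2\lesssim\|\Phi\|^2$. We realize $W$ as $\mathcal L^+\xi$. Then $L_0^+\xi=hW$, and $L_1^+\xi$ has covariance matrix $\Gamma_w$.

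Since $L_1^+L_1=I$ and $L_0^*(I-L_0L_0^+)=0$, we have the perturbation formula of Wedin (1973),

$$\Delta:=L_1^+-L_0^+=-L_1^+\mathcal Eh\mathcal L^++L_1^+(\mathcal EL_1^+)^*(I-L_0L_0^+).$$

By the Leibniz rule, each of $\mathcal E$ and $\mathcal Eh$ is an operator of norm $O(\delta)$ plus finitely many terms $b(x)\partial^a$ with $|a|\le s-j$, $1\le j\le s$. The coefficient $b$ is a bounded multiple of a derivative of order $j$ of $h$ or $1/h$. By (F2) and the interpolation bound $\|1/h\|_{C^j}\lesssim1+\|h\|_{C^j}$, we have $\|b\|_\infty\lesssim\kappa^{j-\beta}+\log\kappa$.

The embedding $H^s\to H^{s-j}$ has singular values $O(i^{-j/d})$. Hence $\Delta=\Delta_0+\Delta_1$, where $\|\Delta_0\|\lesssim\delta$ and the singular values of $\Delta_1$ satisfy

$$a_i\lesssim\sum_{j=1}^s(\kappa^{j-\beta}+\log\kappa)\,i^{-j/d}.$$

We claim that $\sum_{i\le\lceil m\rceil}a_i^2\lesssim D$. Terms with $2j>d$ contribute $O(\kappa^{2s-2\beta}+\log^2\kappa)$. As $d\le2$, the only other case is $j=1$, $d=2$. There $s\ge2$, so $\beta\ge\nu\ge1$, and the contribution is $O(\log^3\kappa)$. This proves the claim, and also shows that $a_{\lceil m\rceil}^2\lesssim D/m$.

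Let $\Pi$ project onto the leading $\lceil m\rceil$ right singular vectors of $\Delta_1$. Put $g_1=\Delta\Pi\xi$ and $g_2=\Delta(I-\Pi)\xi$. Since $m\delta^2\lesssim D$,

$$E\|g_1\|_{\mathcal H}^2\lesssim D,\qquad\mathrm{Cov}(g_2)\preceq C(D/m)\Gamma .$$

Also, $g_1$ is a conditional expectation of $L_1^+\xi-hW$, so $E\|g_1\|_\infty^2\lesssim1$.

The difference between the two coupled fields is

$$g=L_1^+\xi-\sigma W=(h-\sigma)W+g_1+g_2 .$$

By Lemmas 1(a) and 2, it remains to show that $Eq(\rho g)\lesssim D$ for $\rho=1$ and $\rho=1/\sigma$. Lemma 3 gives

$$Q\{\rho(h-\sigma)\}\lesssim\kappa^{2s-2\beta}\le D,\qquad Eq(\rho g_2)\lesssim(D/m)Q(\rho)\lesssim D .$$

Finally, by (F1) and (F2),

$$q(\rho g_1)\lesssim\|\rho^{(\kappa)}g_1\|_{\mathcal H}^2+\kappa^{2s-2\beta}\|g_1\|_\infty^2\lesssim\|g_1\|_{\mathcal H}^2+D\|g_1\|_\infty^2 ,$$

which has expectation $O(D)$. ∎
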